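# Hiding Symbols and Functions of an Unknown Memoryless Source: The Optimal Key Size at Small Leakage

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many keys a cipher needs to hide every function of any $\mu n$ of the $n$ plaintext symbols when the source is memoryless and only the eavesdropper knows its distribution. A function counts as hidden if the eavesdropper's mean-squared error is at least $1-\lambda^2$ times its variance. The alphabet has $d+1$ letters, and the distribution ranges over a compact set of strictly positive distributions with non-empty interior. Encryption may be randomized and may lengthen the message, and decryption is exact. For fixed $0<\mu\le1$, as $n\to\infty$ and then $\lambda\to0$, we show that the least number of keys is
$$(1+o(1))\,\frac{j^{\,d}}{\Gamma(1+d/2)\,(1+d/2)^{1+d/2}}\left(\frac{\mu}{2-\mu}\right)^{d/2}\lambda^{-(d+2)},$$
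where $j$ is the first positive zero of the Bessel function $J_{d/2}$. The key therefore does not grow with the message, and each unknown parameter costs $\log(1/\lambda)+O(1)$ bits. The constant comes from the sharp form of Nash's inequality. It is attained by a randomized list-source code whose lists are shaped like the extremal function of that inequality.

## 1 Introduction

A cipher with a short key leaves the eavesdropper with a list of candidate plaintexts. What she learns depends on how the source distribution weights this list. Calmon, Médard, Varia, Duffy, Christiansen and Zeger [1] studied such ciphers through *list-source codes* (LSCs) and two measures of security. The first is *symbol secrecy*, the fraction of the plaintext symbols that are jointly hidden. The second is the minimum mean-squared error (MMSE) of estimating functions of the plaintext.

The explicit guarantees in [1] concern a uniform plaintext, viewed as the output of a good compressor. Such a compressor needs the source statistics. A universal compressor for $d$ unknown parameters leaves about $\frac d2\log n$ bits of redundancy [2], and the existing ciphers for unknown sources pay for this redundancy with key.

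We study the following question. *How many keys does it take to hide every function of any $\mu n$ symbols, if the legitimate parties do not know the distribution of the memoryless source but the eavesdropper does?*

For a known source, $\lceil\lambda^{-2}\rceil$ keys keep every MMSE above $1-\lambda^2$ times the variance. Theorem 1 gives the answer for an unknown source, including the constant, for randomized ciphers in the limit of long messages and small $\lambda$. For example, suppose that the bias of a binary source is only known to lie in a closed subinterval of $(0,1)$ of positive length. Then the least number of keys is
$$(1+o(1))\sqrt{\frac{32\pi}{27}\cdot\frac{\mu}{2-\mu}}\;\lambda^{-3},$$
however short the interval is. The two halves of the proof are outlined below.

### 1.1 Estimation Approach

Place each candidate plaintext at its empirical distribution, measured in standard deviations. A list then becomes a weighted cloud of points in $\mathbb R^d$. The cloud must have radius of order $1/\lambda$, or else it reveals the letter counts. An eavesdropper who knows the source discards all candidates outside a region of bounded volume, so the cloud also needs of order $\lambda^{-2}$ points per unit volume.

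More precisely, suppose that the weights have density $f^2$. The first requirement bounds $\|\nabla f\|_2$. The second makes the number of points proportional to $\|f\|_1^2$ at best. Nash's inequality governs the tradeoff between these two norms, and it yields the converse.

### 1.2 List-Source Coding Approach

To meet the converse we hide the plaintext among decoys and encrypt only its position. Two further devices are needed. The decoys come in blocks that are balanced at every symbol position, so that the two kinds of leakage above do not add up. Each list also contains a thin layer of guard entries, which protect functions supported on atypical plaintexts.

### 1.3 Related work

Ahlswede [3] extended Shannon's theory of secrecy systems to unknown source statistics. Russell and Wang [4] and Dodis and Smith [5] showed that short keys hide all functions of a message with high min-entropy, a property called entropic security.

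Li and El Gamal [6] introduced maximal correlation secrecy, which is our criterion with $\mu=1$ and a uniform message. They showed that about $2\log(1/\lambda)$ key bits are necessary and sufficient in that case. Lemma 1(b) below is a local form of their converse argument. Rassouli, Rosas and Gündüz [7] studied exact secrecy of single symbols for a known source.

The closest work on unknown sources is due to Ryabko. His entropically secure ciphers use $2\log(1/\epsilon)+O(1)$ key bits for a known source [8], and a key length that grows like $\log n$ for memoryless and Markov sources with unknown statistics [9, 10]. Maximal correlation $\lambda$ implies entropic security with leakage $\lambda$ [6, Prop. 2]. For the source classes considered here, Theorem 1 therefore removes the $\log n$ term under a stronger criterion. Ryabko's ciphers cover more sources and have much shorter ciphertexts.

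Several of our tools are borrowed. Encrypting a position in a list is the construction of [1, Sec. 3.2], and decoy messages appear in [11, 12]. Our balanced blocks are Latin hypercube samples [13], and Lemma 3 adapts variance bounds of Stein [14] and Owen [15]. Bounding the entropy of a parameter through Fisher information goes back to Efroimovich [16]. The sharp constant in Nash's inequality [17] is due to Carlen and Loss [18].

### 1.4 Notation

The alphabet is $\mathcal X=\{0,\dots,d\}$ with $d\geq1$. The plaintext is $X=(X_1,\dots,X_n)$, and $X^{\mathcal J}$ is its restriction to $\mathcal J\subseteq[n]$. We fix $0<\mu\le1$ and put $t=\lceil\mu n\rceil$. The symbol $\log$ denotes the base-2 logarithm, and $\gamma$ is the standard Gaussian density on $\mathbb R^d$. We set
$$\kappa\triangleq(2\pi(2-\mu))^{-d/2}.$$

Let $e(0)=0$, and let $e(1),\dots,e(d)$ be the unit vectors of $\mathbb R^d$. A distribution $P$ on $\mathcal X$ is identified with the mean of $e(X_1)$, and $\Sigma_P$ is the covariance of $e(X_1)$. The *type* of a sequence $x$ is $T(x)=\sum_ke(x_k)$. For $|\mathcal J|=t$, the counts *standardized at $P$* are
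$$z=\frac1{\sqrt n}\sum_{k=1}^ng(X_k),\qquad z_{\mathcal J}=\frac1{\sqrt t}\sum_{k\in\mathcal J}g(X_k),\qquad g(a)=\Sigma_P^{-1/2}(e(a)-P).$$

Unless stated otherwise, limits are taken first in $n\to\infty$ and then in $\lambda\to0$. Both $o(\cdot)$ and convergence in probability refer to this iterated limit. A term $o_n(1)$ vanishes as $n\to\infty$ with the other parameters fixed. Bounds $O(\cdot)$ hold for small $\lambda$ and $n\geq n_0(\lambda)$. All estimates depend only on $d$, $\mu$ and the class $\Theta$ defined next.

### 1.5 Communication and threat model

The plaintext is i.i.d. with distribution $P\in\Theta$. Throughout, $\Theta$ is a compact set of strictly positive distributions with non-empty interior in $\mathbb R^d$.

Alice and Bob share a key $K$ from a finite set $\mathcal K$, independent of $X$. Alice computes a ciphertext $Y$, taking finitely many values, from $X$, $K$ and private randomness. Bob must recover $X$ from $(Y,K)$ with probability one. The cipher may depend on $\Theta$ but not on $P$. Eve observes $Y$, knows the cipher and $P$, and is computationally unbounded.

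### 1.6 Organization of the paper

Section 2 defines the secrecy criterion. Section 3 states the main theorem and proves the converse. Section 4 constructs the code, and Section 5 analyzes its secrecy. Sections 6 and 7 contain a discussion and conclusions. Two lemmas are proved in the appendices.

## 2 Symbol Secrecy in Mean Square

The following definition combines the two measures of [1].

**Definition 1.** A cipher is *$(\mu,\lambda)$-secret* if, for every $P\in\Theta$, every $\mathcal J$ with $|\mathcal J|\le t$, and every real function $\phi$,
$$\mathsf{mmse}\big(\phi(X^{\mathcal J})\,\big|\,Y\big)\geq(1-\lambda^2)\operatorname{Var}\phi(X^{\mathcal J}).$$
Equivalently, $\|\mathbb E[\phi|Y]\|_2\le\lambda\|\phi\|_2$ whenever $\mathbb E\phi=0$. We denote by $N_n(\mu,\lambda)$ the least $|\mathcal K|$ among such ciphers.

In particular, Eve guesses a balanced predicate of $t$ symbols with error probability at least $(1-\lambda)/2$.

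Our ciphers are built from lists as follows. Alice publishes a list of at most $N$ sequences that contains $X$, together with $(\text{position of }X+K)\bmod N$, where $K$ is uniform on $N$ values. This last number is independent of the plaintext and the list, so only the list matters to Eve.

**Example 1 (known source).** Alice inserts $X$ at a random position among $N-1$ independent samples from $P^n$. Then $\mathbb E[\phi|Y]$ is the average of $\phi$ over the list, and $\lambda^2=1/N$.

**Example 2 (revealing the type).** Alice uses $N-1$ independent random rearrangements of $X$ as decoys, which requires no knowledge of $P$. For centered $\phi$ of unit norm,
$$\|\mathbb E[\phi|Y]\|_2^2=s+\frac{1-s}N,\qquad s=\|\mathbb E[\phi|T(X)]\|_2^2.$$
Since $\mathbb E[\phi|T(X)]$ is a U-statistic of order $t$, Hoeffding's variance bound [19] gives $s\le t/n$. Thus $\lceil2/\lambda^2\rceil$ keys suffice when $t/n\le\lambda^2/2$. However, $s=t/n$ for the coordinates of $z_{\mathcal J}$, so no choice of $N$ achieves $\lambda^2<\mu$.

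The converse uses secrecy only through the next lemma.

**Lemma 1.** *Consider a $(\mu,\lambda)$-secret cipher and a source $P\in\Theta$, with posterior $p(x|y)$.*

(a) *If $S=\sum_kf(X_k)$, then $\operatorname{Var}\mathbb E[S|Y]\le(\lambda^2/\mu)\operatorname{Var}S$.*

(b) *If $|\mathcal J|=t$, then $\mathbb E[\,p(X|Y)\mid X^{\mathcal J}]\le\lambda^2+P^t(X^{\mathcal J})$.*

*Proof.* (a) Let $f(X_1)$ have mean zero and unit variance. The sum $S$ is $n/t$ times the average of $\sum_{k\in\mathcal J}f(X_k)$ over all $t$-sets $\mathcal J$. Hence $\|\mathbb E[S|Y]\|_2\le(n/t)\lambda\sqrt t\le\lambda\sqrt{n/\mu}$.

(b) Let $\phi$ be the indicator of $X^{\mathcal J}=a$, and let $\pi_a=\mathbb E\phi$. Then
$$\mathbb E\big[\phi\,\mathbb E[\phi|Y]\big]=\|\mathbb E[\phi|Y]\|_2^2\le\pi_a^2+\lambda^2\pi_a.$$
On the event $\phi=1$ we have $p(X|Y)\le\mathbb E[\phi|Y]$. Divide by $\pi_a$. ∎

## 3 Fundamental Limits

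### 3.1 The optimal number of keys

Let $j$ be the first positive zero of $J_{d/2}$, and let $v_d=\pi^{d/2}/\Gamma(1+d/2)$ be the volume of the unit ball. Carlen and Loss [18] proved that every $f\in L^1(\mathbb R^d)\cap H^1(\mathbb R^d)$ satisfies
$$\|f\|_2^{2+4/d}\le C_d\,\|\nabla f\|_2^2\,\|f\|_1^{4/d},\qquad C_d=\frac{2(1+d/2)^{1+2/d}}{d\,j^2\,v_d^{2/d}}.\tag{1}$$
They also showed that equality holds for
$$\psi(u)\propto\big(\psi_0(|u|)-\psi_0(1)\big)\mathbf 1_{|u|\le1},\qquad\psi_0(r)=r^{1-d/2}J_{d/2-1}(jr).\tag{2}$$

We normalize $\psi\geq0$ so that $\|\psi\|_2=1$. The derivative $\psi_0'(r)=-jr^{1-d/2}J_{d/2}(jr)$ is negative on $(0,1)$ and has a simple zero at $1$. Therefore $\psi$ has a Lipschitz gradient on $\mathbb R^d$, and $\psi(u)$ is at least a constant times $(1-|u|)^2$ in the unit ball.

**Theorem 1.** *For every class $\Theta$ as in Section 1.5 and every $0<\mu\le1$,*
$$\lim_{\lambda\to0}\liminf_{n\to\infty}\lambda^{d+2}N_n(\mu,\lambda)=\lim_{\lambda\to0}\limsup_{n\to\infty}\lambda^{d+2}N_n(\mu,\lambda)=G,$$
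*where*
$$G\triangleq\kappa\left(\frac{4\mu}{d\,C_d}\right)^{d/2}=\frac{j^{\,d}}{\Gamma(1+d/2)(1+d/2)^{1+d/2}}\left(\frac\mu{2-\mu}\right)^{d/2}.$$

The lower bound is proved in Section 3.3, and the upper bound in Sections 4 and 5.

### 3.2 A bound on key entropy

We put a prior on sources close to an interior point $P_0$ of $\Theta$, and standardize counts at $P_0$. For $u\in\mathbb R^d$ let $P_u(a)\propto P_0(a)e^{u\cdot g(a)/\sqrt n}$, so that
$$P_u^n(x)=P_0^n(x)\,e^{u\cdot z(x)-\Lambda_n(u)}.$$
As $n\to\infty$, the function $\Lambda_n$ and its first two derivatives converge locally uniformly to those of $|u|^2/2$.

Fix a smooth, compactly supported $\chi_1\geq0$ with $\|\chi_1\|_2=1$, and let $\chi(u)=R^{-d/2}\chi_1(u/R)$. Draw $U$ with density $\chi^2$, then draw $X\sim P_U^n$, and encrypt it with a $(\mu,\lambda)$-secret cipher. For fixed $R$ and large $n$ we always have $P_U\in\Theta$, and
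$$\mathbb E|U-z|^2=d+o_n(1).\tag{3}$$
In the rest of Section 3, $p$ denotes probabilities and densities under this joint law.

For each possible ciphertext $y$ put $f_y(u)=\sqrt{p(u,y)}=\chi(u)\sqrt{p(y|u)}$. We have $\nabla_u\ln p(y|u)=\mathbb E[z|y,u]-\mathbb E[z|u]$, which has mean zero given $u$. Lemma 1(a) therefore gives
$$\mathcal E\triangleq\sum_y\|\nabla f_y\|_2^2=\|\nabla\chi\|_2^2+\tfrac14\mathbb E|\nabla_u\ln p(Y|U)|^2\le O(R^{-2})+\frac{d\lambda^2}{4\mu}+o_n(1).\tag{4}$$

This already bounds the entropy of an arbitrarily distributed key.

**Theorem 2.** *For fixed $0<\lambda<1$ and $0<\mu\le1$, every sequence of $(\mu,\lambda)$-secret ciphers satisfies*
$$\liminf_{n\to\infty}H(K)\geq\log\frac1{\lambda^2}+\frac d2\max\Big\{0,\log\frac\mu{\lambda^2}\Big\}.$$

*Proof.* Exact decryption gives
$$H(K)\geq H(X|Y)=H(X|Y,U)+I(X;U|Y).$$
By Jensen's inequality and Lemma 1(b), the first term is at least $-\log(\lambda^2+o_n(1))$.

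The second term is non-negative. Since $U\to X\to Y$ is a Markov chain, it equals the difference of differential entropies $h(U|Y)-h(U|X)$. By (3), $h(U|X)\le\frac d2\log(2\pi e)+o_n(1)$. Stam's inequality (see [20]) states that a density $f^2$ on $\mathbb R^d$ has entropy at least $\frac d2\log\frac{2\pi ed}{4\|\nabla f\|_2^2}$. Applying it to each $p(\cdot|y)$ and using Jensen's inequality gives $h(U|Y)\geq\frac d2\log\frac{2\pi ed}{4\mathcal E}$. Insert (4), and let $n\to\infty$ and then $R\to\infty$. ∎

### 3.3 The sharp converse

From now on $R=\lambda^{-2}$, so that $\mathcal E\le(1+o(1))\,d\lambda^2/(4\mu)$. Define
$$\xi\triangleq\frac{p(X|Y)}{\lambda^2\,p(U|Y)}.$$
Informally, $1/(\lambda^2\xi)$ is the number of candidates per unit volume near the true plaintext.

**Lemma 2.** *For every fixed $M>0$, $\ \mathbb E\min(\xi,M)\le1/\kappa+o(1)$.*

*Proof.* Let $\mathcal J$ be a uniformly random $t$-set, independent of everything else. Put
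$$D=U-z,\qquad S=z_{\mathcal J}-\sqrt{t/n}\;U.$$

*Step 1: the law of $(D,S)$ given $X$.* The conditional density of $D$ at $s$ is proportional to $\chi_1((z+s)/R)^2\gamma(s)(1+o_n(1))$. By (3), $(z-U)/R\to0$ in probability, while $U/R$ has density $\chi_1^2$. Thus $\chi_1(z/R)$ is bounded away from zero in probability. Since $\chi_1^2$ is Lipschitz, we obtain
$$\|p(z+\cdot\,|X)-\gamma\|_1\to0\quad\text{in probability.}$$

Given $X$, the vector $z_{\mathcal J}-\sqrt{t/n}\,z$ is independent of $U$. It is a normalized, centered sum of a sample drawn without replacement, and $T(X)/n\to P_0$ in probability. By the central limit theorem for the hypergeometric law, its conditional distribution tends to $\mathcal N(0,(1-\mu)I)$.

So the conditional law of $(D,S)$ converges weakly, in probability, to that of $(D_0,S_0)$. Here $S_0=\sqrt{1-\mu}\,D_1-\sqrt\mu\,D_0$, and $D_0,D_1$ are independent standard Gaussian vectors. The $L^1$ convergence also lets us replace $\min(p(U|X),1)$ by $\gamma(D)$. For every bounded continuous $\nu\geq0$ it follows that, in probability,
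$$\mathbb E\big[\min(p(U|X),1)\,\nu(S)\,\big|\,X\big]\to\mathbb E[\gamma(D_0)\nu(S_0)].\tag{5}$$

*Step 2: $\xi$ hardly depends on $U$.* Let $U'=z+D'$, where $D'$ is an independent standard Gaussian vector. Define $\xi'\in(0,\infty]$ like $\xi$, with $U'$ in place of $U$. For each $s\in\mathbb R^d$,
$$\mathbb E\left(\sqrt{\frac{p(U+s|Y)}{p(U|Y)}}-1\right)^2\le\sum_y\|f_y(\cdot+s)-f_y\|_2^2\le|s|^2\mathcal E.$$
Given $(U,X,Y)$, the density of $U'-U$ is at most one. Hence, for each fixed $r$,
$$\mathbb E\Big[\big(\sqrt{\xi/\xi'}-1\big)^2\mathbf 1_{|U'-U|\le r}\Big]\le\mathcal E\int_{|s|\le r}|s|^2ds=o(1).$$
By (3), $U'-U$ is tight. So $\xi/\xi'\to1$ in probability, and $\mathbb E|\min(\xi,M)-\min(\xi',M)|=o(1)$.

*Step 3: secrecy.* Bayes' rule gives $p(X|Y,U)=\lambda^2\xi\,p(U|X)$. The vector $S$ is a function of $(U,\mathcal J,X^{\mathcal J})$, so Lemma 1(b) yields
$$\mathbb E[\xi\,p(U|X)\,\nu(S)]\le\mathbb E\nu(S_0)+o(1).$$
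By Step 2, the left side is at least
$$\mathbb E[\min(\xi',M)\min(p(U|X),1)\nu(S)]-o(1).$$
Now $\xi'$ is a function of $(X,Y,D')$, and $(U,\mathcal J)$ has the same law given $(X,Y,D')$ as given $X$. Using (5), and Step 2 again, we get
$$\mathbb E\min(\xi,M)\cdot\mathbb E[\gamma(D_0)\nu(S_0)]\le\mathbb E\nu(S_0)+o(1).$$
Given $S_0=s$, the law of $D_0$ is $\mathcal N(-\sqrt\mu\,s,(1-\mu)I)$. Therefore $\mathbb E[\gamma(D_0)|S_0=s]=\kappa\,e^{-\mu|s|^2/(2(2-\mu))}$. Letting the support of $\nu$ shrink to the origin proves the lemma. ∎

*Proof of the lower bound in Theorem 1.* Suppose that $\lambda^{d+2}|\mathcal K|\le G'$ along a sequence $\lambda\to0$, for infinitely many $n$ at each $\lambda$. We take limits along these ciphers and show that $G'\geq G$.

Put $r=\lambda^{d/2}p(U|Y)^{-1/2}$, so that $r^2=\xi\,\lambda^{d+2}/p(X|Y)$. Given $Y$, the plaintext takes at most $|\mathcal K|$ values, so $\mathbb E[1/p(X|Y)\mid Y]\le|\mathcal K|$. By the Cauchy–Schwarz inequality,
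$$\mathbb E[r\mathbf 1_{\xi\le M}|Y]^2\le G'\,\mathbb E[\min(\xi,M)|Y].$$
Lemma 2 now gives
$$\big\|\mathbb E[r\mathbf 1_{\xi\le M}|Y]\big\|_2\le\sqrt{G'/\kappa}+o(1),\qquad\Pr(\xi>M)\le\frac1{\kappa M}+o(1).\tag{6}$$

For $\epsilon>0$ let $\tilde f_y=\big(f_y-\epsilon\lambda^{d/2}\sqrt{p(y)}\big)^+$. This truncation does not increase $\|\nabla f_y\|_2$. By (6),
$$\sum_y\|\tilde f_y\|_2^2=\mathbb E\big[((1-\epsilon r)^+)^2\big]\geq1-\frac1{\kappa M}-2\epsilon\sqrt{G'/\kappa}-o(1).$$
Since $r(1-\epsilon r)^+\le r\mathbf 1_{\xi\le M}+\epsilon^{-1}\mathbf 1_{\xi>M}$, we also have
$$\Big(\lambda^d\sum_y\|\tilde f_y\|_1^2\Big)^{1/2}=\big\|\mathbb E[r(1-\epsilon r)^+|Y]\big\|_2\le\sqrt{G'/\kappa}+\frac1{\epsilon\sqrt{\kappa M}}+o(1).$$

Apply (1) to each $\tilde f_y$ and sum with Hölder's inequality:
$$\Big(\sum_y\|\tilde f_y\|_2^2\Big)^{1+d/2}\le(C_d\,\mathcal E)^{d/2}\sum_y\|\tilde f_y\|_1^2.$$
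Take the iterated limit, then let $M\to\infty$, and finally $\epsilon\to0$. The result is $1\le(dC_d/(4\mu))^{d/2}\,G'/\kappa$, that is, $G'\geq G$. ∎

## 4 LSC Design

### 4.1 Necessity of randomization

The ciphers in [1] are deterministic. For a non-uniform source, a bounded uniform key is then useless in the regime $\lambda^2<\mu$, even if the source is known.

**Proposition 1.** *Fix $\lambda^2<\mu$ and a single strictly positive, non-uniform $P$. Deterministic ciphers with a uniform key and $\log|\mathcal K|/\sqrt n\to0$ violate Definition 1 at $P$ for all large $n$.*

*Proof.* We have $p(Y)\geq P^n(X)/|\mathcal K|$. Each key maps at most one plaintext to $y$, so $\sum_xp(y|x)\le1$, and hence $\mathbb E[p(Y)/P^n(X)]\le1$. Together these show that $(\ln p(Y)-\ln P^n(X))/\sqrt n\to0$ in probability as $n\to\infty$.

The sum $S=\ln P^n(X)=\sum_k\ln P(X_k)$ has variance proportional to $n$, and its standardized version has a bounded fourth moment. Clipping the estimate $\ln p(Y)$ at a large number of standard deviations therefore gives $\mathsf{mmse}(S|Y)/\operatorname{Var}S\to0$. This contradicts Lemma 1(a), whose proof uses secrecy only at $P$. ∎

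### 4.2 A construction based on balanced blocks

With $\psi$ from (2), set
$$L^2=\frac{4\mu\|\nabla\psi\|_2^2}{d\lambda^2},\qquad\beta=\frac{\kappa\|\psi\|_1}{\lambda^2},\qquad\delta=\lambda^{1/d},\qquad q=\lfloor\delta\sqrt n\rfloor.\tag{7}$$

**Cells.** For $c\in\mathbb Z^d$, *cell* $c$ consists of the sequences whose type lies in the cube $qc+[0,q)^d$. We ignore empty cells, and call a cell *full* if it contains $q^d$ types. Let $R_c$ be the law obtained by choosing a type of the cell uniformly, and then a sequence of that type uniformly.

Let $p_*=\min_{P\in\Theta,\,a}P(a)$. Let $P_c$ be the distribution nearest to $qc/n$ among those with all entries at least $p_*$. Put
$$\mathbf M_c=\frac q{\sqrt n}\Sigma_{P_c}^{-1/2},\qquad\omega_c=\det\mathbf M_c,\qquad\rho=2L\max_c\|\mathbf M_c^{-1}\|.$$
The singular values of $\mathbf M_c$ are of order $\delta$. So $\omega_c$ is of order $\lambda$, and $\rho$ is of order $L/\delta$. For cells at distance $O(\rho)$ from each other, the matrices $\mathbf M_c$ differ by $o_n(1)$.

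**Blocks.** A *block* of size $b\geq2$ in cell $c$ is a random array of $b$ sequences, called rows. It is generated as follows.

1. Choose a type for each row, independently and uniformly from the cell.
2. Independently for each position $k\in[n]$, draw one uniform label from each interval $[(i-1)/b,i/b)$, $i\in[b]$. Deal these labels to the rows in uniformly random order.
3. In each row, sort the positions by label. Fill them with the letters $0,1,\dots,d$ in that order, with the multiplicities given by the type of the row.

The labels within a row are i.i.d., so each row has law $R_c$. Write $\bar f$ for the average of a function $f$ over the rows.

**Lemma 3.** (a) *For every $f$, $\ \operatorname{Var}\bar f\le\operatorname{Var}_{R_c}(f)/(b-1)$.*

(b) *Let $f(x)=\sum_k\alpha_kf_0(x_k)$, where $\sum_k\alpha_k=0$, $\sum_k\alpha_k^2\le1$ and $|f_0|\le1$. Then $\mathbb E_{R_c}f^2=O(1)$ and $\mathbb E\bar f^2=O(b^{-2}+n^{-1/2})$.*

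*Proof.* See Appendix A. ∎

**Weights.** For $v\in\mathbb Z^d$ let
$$w_0(v|c)\propto\psi(\mathbf M_c(v-c)/L)^2,$$
normalized to sum to one over $v$. It is supported on $|v-c|\le\rho/2$. Let $w_1(\cdot|c)$ be uniform on the $O(\lambda^{-d-1})$ points with $|v-c|\le\rho$, and put
$$w=(1-\lambda^3)w_0+\lambda^3w_1.$$
The component $w_1$ provides the guard entries. For $|v-c|\le\rho$ define
$$b(v,c)=2+\big\lfloor\beta\,\omega_c\,\psi(\mathbf M_c(v-c)/L)\big\rfloor.$$

**Scheme 1.** *Encoding:* Let the plaintext $x$ lie in cell $c$. Alice draws a center $V\sim w(\cdot|c)$ and a uniform index $i\in[b(V,c)]$. For every cell $c'$ with $|V-c'|\le\rho$ she draws an independent block of size $b(V,c')$. The block in cell $c$ is conditioned on having $x$ as row $i$. She publishes $V$, the list of all rows in a fixed order, and the position of $(c,i)$ plus $K$ modulo $N$. Here $N$ is the largest possible list length and $K$ is uniform on $N$ values.

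*Decoding:* Bob subtracts $K$ and reads the indicated row.

The list length $\sum_cb(v,c)$ is bounded by a Riemann sum of mesh $O(\delta/L)$. Since $\psi$ attains equality in (1), we have $\|\nabla\psi\|_2^d\|\psi\|_1^2=C_d^{-d/2}$. Therefore
$$N\le(1+o(1))\,\beta L^d\|\psi\|_1+O(\lambda^{-d-1})=(G+o(1))\,\lambda^{-d-2}.\tag{8}$$

## 5 Symbol Secrecy of the Construction

Fix $P\in\Theta$ and standardize counts at $P$. For $x$ in cell $c$ let
$$\ell(x)\triangleq P^n(x)/R_c(x).$$
This is the probability of the type of $x$, multiplied by the number of types in its cell. Put $A=\ln(1/\lambda)$. The next lemma shows that every atypical sequence has far more likely sequences nearby.

**Lemma 4.** *There is a constant $c_0>0$ such that the following holds for small $\lambda$ and large $n$. If $x$ lies in cell $c$ and $|z(x)|>A$, then there is a cell $c'$ with $|c'-c|=O(A/\delta)$ on which $\ell\geq e^{c_0A^2}\ell(x)$.*

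*Proof.* See Appendix B. ∎

**Theorem 3.** *Scheme 1 is $(\mu,(1+o(1))\lambda)$-secret.*

*Proof.* Let $\phi=\phi(X^{\mathcal J})$ be centered with unit norm. We may take $|\mathcal J|=t$.

Let $R^v$ be the law of the list with center $v$ when no block is conditioned. The probability that Alice produces center $v$ and list $\mathbf x$, with the plaintext at position $(c,i)$, is
$$R^v(\mathbf x)\,\frac{w(v|c)}{b(v,c)}\,\ell(x_{c,i}).$$
Let $\mathcal A$ be the event that $V$ is drawn from the component $w_0$. Using a subscript $c$ for the average over the block in cell $c$, define
$$F_v[f]=\sum_cw_0(v|c)\,\overline{(\ell f)}_c,\qquad B_v=\sum_cw(v|c)\,\bar\ell_c.$$
The pair $(v,\mathbf x)$ then has probability $R^v(\mathbf x)B_v$, and
$$\mathbb E[f(X)\mathbf 1_{\mathcal A}|Y]=(1-\lambda^3)F_V[f]/B_V.\tag{9}$$

Call a cell *central* if it contains a sequence with $|z|\le A$, and let $\mathcal C$ be the union of the central cells. We have $|z|\le2A$ on $\mathcal C$. For large $n$ the central cells are full. By Hoeffding's inequality, $\Pr(X\notin\mathcal C)$ is smaller than every fixed power of $\lambda$.

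We first discard three events. Each contributes $o(\lambda)$ to $\|\mathbb E[\phi|Y]\|_2$.

*Step 1: the guard component.* The event $\mathcal A$ is independent of $X$, so $\|\phi\mathbf 1_{\mathcal A^c}\|_2=\lambda^{3/2}$.

*Step 2: atypical plaintexts.* Consider a list entry $x\notin\mathcal C$ in a cell $c$ with $w_0(v|c)>0$. The cell $c'$ of Lemma 4 satisfies $|c'-v|\le\rho/2+O(A/\delta)\le\rho$. So it appears in the list, with $w(v|c')\geq\lambda^{O(1)}$. Consequently $B_v\geq\lambda^{O(1)}e^{c_0A^2}\ell(x)$.

Summing over at most $N$ entries gives, for every ciphertext,
$$\Pr(\mathcal A,\ X\notin\mathcal C\mid Y)\le\lambda^{-O(1)}e^{-c_0A^2}=o(\lambda^2).$$
By the conditional Cauchy–Schwarz inequality, $\|\mathbb E[\phi\mathbf 1_{\mathcal A}\mathbf 1_{X\notin\mathcal C}|Y]\|_2=o(\lambda)$.

*Step 3: the edge of the list.* Put
$$\mathbf M=\frac q{\sqrt n}\Sigma_P^{-1/2},\quad\omega=\det\mathbf M,\quad z_c=\mathbf M(c-nP/q),\quad u_v=\mathbf M(v-nP/q)/L.$$
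We have $z=z_c+O(\delta)$ on cell $c$. For central $c$ we also have $\mathbf M_c=\mathbf M+o_n(1)$, so
$$w_0(v|c)=\frac{\psi(u_v-z_c/L)^2}Z+o_n(1),\qquad Z\triangleq\sum_{k\in\mathbb Z^d}\psi(\mathbf Mk/L)^2=(1+o(1))\frac{L^d}\omega.\tag{10}$$
The number of pairs $(v,c)$ involved is bounded independently of $n$, so the terms $o_n(1)$ do not affect the limit. The points $u_v$ form a translated lattice of mesh $O(\delta/L)$ and covolume $(1+o(1))/Z$. Sums $Z^{-1}\sum_v$ are thus Riemann sums.

Let $\eta=\lambda^{0.9}$, and call $v$ *good* if $\psi(u_v)\geq\eta$. For central $c$ we have $|z_c|/L=O(A\lambda)=o(\eta)$. If $v$ is not good, it follows that $\psi(u_v-z_c/L)\le2\eta$.

The set $\{0<\psi\le2\eta\}$ lies in a shell of width $O(\sqrt\eta)$, which is much wider than the mesh. Hence, for $x\in\mathcal C$,
$$\Pr(\mathcal A,\ V\text{ not good}\mid X=x)=O(\eta^{5/2})=o(\lambda^2).$$
The restriction of $\phi$ to this event, with $X\in\mathcal C$, has norm $o(\lambda)$.

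*Step 4: the main term.* What remains is the event that $\mathcal A$ holds, $X\in\mathcal C$ and $V$ is good. For good $v$ and central $c$,
$$w_0(v|c)=(1+o(1))\frac{\psi(u_v)^2}Z,\qquad b(v,c)-1\geq(1-o(1))\,\beta\omega\,\psi(u_v).\tag{11}$$
These block sizes tend to infinity, because $\beta\omega\eta$ is of order $\lambda^{-0.1}$.

Let $\pi_c=\mathbb E_{R_c}\ell$ be the probability of cell $c$. On a central cell, Stirling's formula gives
$$\ell=(1+o_n(1))\,\omega\,\gamma(z)=(1+O(A\delta))\,\pi_c.\tag{12}$$
Keeping only the central cells in $B_v$, we get $B_v\geq(1-o(1))\psi(u_v)^2/Z$ for every list with a good center. By (9), the squared norm of the main term is at most
$$(1+o(1))\sum_{v\text{ good}}\frac Z{\psi(u_v)^2}\Big\{\big(\mathbb E_{R^v}F_v[\phi\mathbf 1_{\mathcal C}]\big)^2+\operatorname{Var}_{R^v}F_v[\phi\mathbf 1_{\mathcal C}]\Big\}.\tag{13}$$

The coordinates of $z_{\mathcal J}$ are orthonormal, so we can write
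$$\phi=\mathbf a\cdot z_{\mathcal J}+\phi',\qquad\mathbf a=\mathbb E[\phi\,z_{\mathcal J}],\qquad\|\phi'\|_2^2=1-|\mathbf a|^2.$$
We show that, to leading order, only $\mathbf a$ contributes to the means in (13), and only $\phi'$ contributes to the variances.

*Step 5: the means.* We have $\mathbb E_{R^v}F_v[\phi\mathbf 1_{\mathcal C}]=\mathbb E[\phi\mathbf 1_{\mathcal C}\,w_0(v|c(X))]$, where $c(X)$ is the cell of $X$. Since $\psi^2$ has a Lipschitz gradient, (10) gives, on $\mathcal C$,
$$Z\,w_0(v|c(X))=\psi(u_v)^2-\frac2L\psi(u_v)\nabla\psi(u_v)\cdot z+O\Big(\frac{\psi(u_v)\delta}L+\frac{A^2}{L^2}\Big).$$
Now $\mathbb E\phi=0$ and $\mathbb E[\phi z]=\sqrt{t/n}\,\mathbf a$. Inserting $\mathbf 1_{\mathcal C}$ changes these two expectations by less than any fixed power of $\lambda$. Also $A^2/(L^2\eta)=o(\lambda)$. Thus, uniformly over good $v$,
$$\frac Z{\psi(u_v)}\mathbb E_{R^v}F_v[\phi\mathbf 1_{\mathcal C}]=-\frac{2\sqrt\mu}L\nabla\psi(u_v)\cdot\mathbf a+o(\lambda).$$
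There are $O(Z)$ good centers. As $\psi$ is radial, (7) shows that the means contribute at most
$$\frac{4\mu}{L^2}\int(\nabla\psi\cdot\mathbf a)^2+o(\lambda^2)=\lambda^2|\mathbf a|^2+o(\lambda^2).\tag{14}$$

*Step 6: the variances.* Define a seminorm $\mathcal V$ by
$$\mathcal V(f)^2=\sum_{v\text{ good}}\frac Z{\psi(u_v)^2}\sum_{c\text{ central}}w_0(v|c)^2\operatorname{Var}\overline{(\ell f)}_c.$$
The blocks are independent under $R^v$, so the variances contribute $\mathcal V(\phi)^2$ to (13).

For $\phi'$ we use Lemma 3(a). By (12),
$$\sum_{c\text{ central}}\mathbb E_{R_c}[\ell^2\phi'^2]=\mathbb E[\ell\phi'^2\mathbf 1_{\mathcal C}]\le(1+o(1))\,\omega\,\mathbb E[\gamma(z)\phi'^2].$$
Together with (11), this gives
$$\mathcal V(\phi')^2\le(1+o(1))\frac{\|\psi\|_1}\beta\,\mathbb E[\gamma(z)\phi'^2].$$
Given $X^{\mathcal J}$, the vector $z$ is a constant plus a term that converges in law to $\mathcal N(0,(1-\mu)I)$, uniformly over $\Theta$. The translates of $\gamma$ are uniformly bounded and Lipschitz, and the convolution of $\gamma$ with this limit law has maximum $\kappa$. So $\mathbb E[\gamma(z)|X^{\mathcal J}]\le\kappa+o_n(1)$. By (7),
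$$\mathcal V(\phi')^2\le\lambda^2(1-|\mathbf a|^2)+o(\lambda^2).\tag{15}$$

For the linear part write $z_{\mathcal J}=\sqrt{t/n}\,z+\zeta$, where
$$\zeta=\sum_k\alpha_kg(X_k),\qquad\alpha_k=t^{-1/2}(\mathbf 1_{k\in\mathcal J}-t/n).$$
Lemma 3(b) applies to $\mathbf a\cdot\zeta$ after scaling by a constant. On a central cell, (12) gives
$$\ell\;\mathbf a\cdot z_{\mathcal J}=\pi_c\big(\sqrt{t/n}\;\mathbf a\cdot z_c+\mathbf a\cdot\zeta+\varepsilon\big),\qquad\mathbb E_{R_c}\varepsilon^2=O(A^4\delta^2)=o(1).$$
The first term is constant on the cell. Apply Lemma 3(b) to the second term and Lemma 3(a) to the third. The block average then has variance $o(1)\,\pi_c^2/(b(v,c)-1)$. The sum of $\pi_c^2$ over central cells is $O(\omega)$, so (11) yields
$$\mathcal V(\mathbf a\cdot z_{\mathcal J})^2=o(1/\beta)=o(\lambda^2).$$

By the triangle inequality, the bound (15) also holds for $\mathcal V(\phi)^2$. Adding (14), we find that (13) is at most $\lambda^2+o(\lambda^2)$. All estimates were uniform in $P$, $\mathcal J$ and $\phi$. ∎

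*Proof of the upper bound in Theorem 1.* Fix $\epsilon>0$ and run Scheme 1 with parameter $\lambda/(1+\epsilon)$. By Theorem 3, it is $(\mu,\lambda)$-secret for small $\lambda$ and all large $n$. By (8), it uses at most $((1+\epsilon)^{d+2}G+o(1))\lambda^{-d-2}$ keys. Let $\epsilon\to0$. ∎

## 6 Discussion

### 6.1 Secrecy and universal compression

A universal compressor must accommodate all of the roughly $n^{d/2}$ distinguishable sources in $\Theta$. A list in Scheme 1 accommodates only about $\lambda^{-d}$ of them, namely those near the type of the plaintext. This is why $\frac d2\log n$ is replaced by $d\log(1/\lambda)$, and why the size of $\Theta$ does not enter the constant. The ciphertext does reveal an accurate estimate of $P$, which Eve already knows in our model.

### 6.2 Tuning the level of symbol secrecy

In the limit of Theorem 1, protecting all functions of the whole plaintext costs $\frac d2\log\frac{2-\mu}\mu$ more key bits than protecting functions of $\mu n$ symbols. Example 2 and Theorem 2 locate the onset of the penalty for unknown statistics at $\mu$ of order $\lambda^2$. Theorem 2 also shows that, for fixed $\mu$, a non-uniform key saves at most a bounded amount of entropy as $\lambda\to0$.

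### 6.3 Limitations

The ciphertext of Scheme 1 is about $N$ times longer than the plaintext, and we have not determined the least possible expansion. The results do not cover sources with memory or classes that touch the boundary of the simplex. The optimal key entropy, as opposed to the number of keys, is determined only up to an additive constant.

## 7 Conclusions

We combined the symbol secrecy and MMSE criteria of [1] and applied them to a memoryless source with $d$ unknown parameters. For randomized ciphers, long messages and small leakage $\lambda$, the optimal key length is $(d+2)\log(1/\lambda)+\log G+o(1)$ bits. Secrecy forces each decryption list to be both wide and dense in the space of types. The sharp Nash inequality gives the least size of such a list, and a list-source code built on its extremal function attains that size.

## Appendix A: Proof of Lemma 3

Let $X^{(i)}$ be row $i$, and let $W_{ik}$ be its label at position $k$.

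(a) The types of the rows are independent of each other and of the labels. So the covariance of $f(X^{(1)})$ and $f(X^{(2)})$ is unchanged if each is replaced by its conditional mean given the labels of its row. This replacement does not increase the variance.

Consider the conditional expectation operator from $W_{2k}$ to $W_{1k}$ on $L^2[0,1]$. It has eigenvalue $1$ on constants. It has eigenvalue $-1/(b-1)$ on centered functions that are constant on each of the $b$ intervals. It vanishes on the orthogonal complement of these two spaces. On centered functions, every eigenvalue of its $n$-fold tensor power is therefore at most $(b-1)^{-2}$. Hence
$$\operatorname{Var}\bar f\le\frac1b\Big(1+\frac{b-1}{(b-1)^2}\Big)\operatorname{Var}_{R_c}f=\frac{\operatorname{Var}_{R_c}f}{b-1}.$$

(b) If $\Delta_1,\dots,\Delta_n$ are exchangeable and $m$ is any constant, the conditions on the $\alpha_k$ give
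$$\mathbb E\Big(\sum_k\alpha_k\Delta_k\Big)^2=\tfrac12\sum_k\alpha_k^2\;\mathbb E(\Delta_1-\Delta_2)^2\le2\,\mathbb E(\Delta_1-m)^2.\tag{16}$$
Taking $\Delta_k=f_0(X_k^{(1)})$ and $m=0$ proves the first claim.

For the second claim take $\Delta_k=b^{-1}\sum_if_0(X^{(i)}_k)$. Let $Q$ be the distribution $qc/n$, and let $\tilde X^{(i)}_k$ be the quantile function of $Q$ evaluated at $W_{ik}$.

Both $X^{(i)}$ and $\tilde X^{(i)}$ are monotone in the labels, and their letter counts differ by $O(\sqrt n)$ in expectation. So they differ in $O(\sqrt n)$ positions on average. By exchangeability, they differ at position $1$ with probability $O(n^{-1/2})$.

The quantile function is constant on all but at most $d$ of the $b$ intervals. Thus $b^{-1}\sum_if_0(\tilde X^{(i)}_1)$ is always within $2d/b$ of $m=\mathbb E_Qf_0$. It follows that $\mathbb E(\Delta_1-m)^2=O(b^{-2}+n^{-1/2})$, and (16) completes the proof. ∎

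## Appendix B: Proof of Lemma 4

For real counts $m_0,\dots,m_d\geq0$ with sum $n$, let
$$\Phi=\sum_a\big[\ln\Gamma(m_a+1)-m_a\ln P(a)\big]+\text{const}.$$
At integer counts, this is minus the logarithm of the probability of the type, up to a constant. We view $\Phi$ as a function of the standardized vector $z$, and choose the constant so that $\Phi(0)=0$.

The second derivative of $\ln\Gamma(m+1)$ lies between $1/(m+1)$ and $1/m$. Hence the Hessian of $\Phi$ is bounded below by a positive constant on the whole simplex. It is bounded above on the region where $m_a\geq nP(a)/2$ for all $a$. Moreover $\nabla\Phi(0)=O(n^{-1/2})$. For large $n$ there is thus a constant $c_1>0$ with $\Phi(z)\geq c_1|z|^2$ whenever $|z|\geq1$.

Now let $z=z(x)$, so that $A<|z|=O(\sqrt n)$. For a small constant $c_2\in(0,1)$, the ball of radius $c_2|z|$ about the origin lies in the region above, and $\Phi\le\Phi(z)/2$ on it.

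Contract this ball towards $z$ by the factor $\theta=A/|z|$. The image is a ball of radius $c_2A$. It lies inside the simplex and within distance $2A$ of $z$. On it, convexity gives
$$\Phi\le\Phi(z)-\theta\,\Phi(z)/2\le\Phi(z)-c_1A^2/2.$$

In standardized coordinates the cubes defining the cells have diameter $O(\delta)$. So this ball contains the entire cube of some cell $c'$, which is then full and satisfies $|c'-c|=O(A/\delta)$. Cell $c'$ has at least as many types as cell $c$. Each of them is at least $e^{c_1A^2/2}$ times as likely as the type of $x$. The lemma follows with $c_0=c_1/2$. ∎
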